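# A short proof that graph distances converge to density based distance metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sajama and Orlitsky (2005) proposed a graph whose shortest paths approximate a density-based distance on $\mathbb{R}^d$ with relative error $O(n^{-\zeta})$, for every $\zeta<1/(2d)$. We give a short, self-contained proof of this theorem. A pair of data points that is not joined by an accurate edge can be split at a third data point. One inequality then bounds both the number of splits and their total cost. The printed statement needs two repairs, which we justify by counterexamples. We also show that the estimation rate claimed in that paper is unattainable for $d\ge2$, and we prove the correct rate.

## 1. Introduction

Many learning methods regard two points as close when a well-populated region links them. A density-based distance (DBD) metric expresses this by making travel cheap where the data density is high. For example, a shortest path may run along one cluster, cross an empty gap in a straight line, and continue along another cluster.

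Sajama and Orlitsky (2005), abbreviated SO below, approximate such paths in a graph that has short edges within clusters and long edges across gaps. We take their Theorem 3, on the convergence of the graph distance, as the main theorem. Their proof introduces an intermediate metric, divides a path into excursions from the high-density region, and compares the graph with an auxiliary subgraph. It rests on three lemmas, two of which are stated without proof.

The closest related arguments descend from the analysis of Isomap (Bernstein et al., 2000). They cut a geodesic into pieces of prescribed length and move each cut point to a nearby data point. A very short version is Proposition 1 of (Arias-Castro & Le Gouic, 2017). Taupin (2026) obtains faster rates for conformal metrics on sets of positive reach by proving that geodesics are regular. These results need the sample to be dense wherever paths may travel, so they do not apply across gaps. For the graph of SO we know of no proof other than its authors'.

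We do not choose the cut points in advance. We make one cut whenever a pair needs it, and count the cuts. The argument needs no intermediate metric, excursions or auxiliary graph, and it does not even use the existence of geodesics. The rounding and covering steps come from (Bernstein et al., 2000). Reducing a non-edge to closer pairs is a familiar device for geometric spanners (Narasimhan & Smid, 2007). Our contribution is the splitting rule of Lemma 2, which treats clusters and gaps together. The whole proof consists of Lemma 1 and Section 4.

As printed, the theorem is false for two reasons. The graph lacks some edges between low-density points, and the kernel has no stated regularity although the proof uses some. Section 5 gives a counterexample for each. With these repaired, we prove the theorem in every dimension and for the full range of $\zeta$.

SO also claim, in their Theorem 1, that path lengths can be estimated at rate $\min(\frac{s}{s+d},\frac12)$ when the density has $s$ derivatives. This is false for $d\ge2$. Section 3 shows that the right rate is $\frac{s}{2s+d-1}$ and recovers their Theorem 2. This exponent is already known for integrals over one-dimensional submanifolds (Chen & Gao, 2025).

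## 2. Problem setup and definitions

The data $\mathbf x_1,\dots,\mathbf x_n$ are drawn independently from a density $f$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm. For a unit-speed path $\gamma:[0,\ell]\to\mathbb R^d$, put
$$\Gamma(\gamma;f)=\int_0^\ell g(f(\gamma(t)))\,dt,\qquad d(\mathbf x,\mathbf y;f)=\inf_\gamma\Gamma(\gamma;f),$$
where the infimum is over paths from $\mathbf x$ to $\mathbf y$. As in SO, the function $g$ satisfies

[Ag1] $g$ is non-increasing,

[Ag2] $m=\inf g>0$,

[Ag3] $g'$ and $g''$ are bounded,

[Ag4] $g(y)=1$ for all $y\le\alpha$, where $\alpha>0$.

Let $\mathcal W_s$ be the class of $C^s$ densities that vanish outside the ball $B(0,R)$ and whose partial derivatives of order at most $s$ are bounded by $A$. Every density allowed by SO lies in such a class. Implied constants may depend on $g,s,d,R,A$ and the kernel, but not on $f$ or $n$.

## 3. Estimating DBD metrics

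The density estimate with width $h\le1$ is
$$\hat f(\mathbf x)=\frac1n\sum_{i=1}^nK_h(\mathbf x-\mathbf x_i),\qquad K_h=h^{-d}K(\cdot/h),\qquad K(\mathbf u)=\prod_{j=1}^dk(u_j).$$
The kernel $k$ is bounded and symmetric, with integral one. Its moments of orders $1,\dots,s-1$ vanish, and its $s$-th moment exists and is nonzero. Symmetry therefore forces $s\ge2$. We also assume

[Ak] $k$ is Lipschitz and has bounded variation.

In Theorem 3, this assumption serves only to establish two premises of SO's proof. One is uniform consistency of $\hat f$, which they quote from (Giné & Guillou, 2002). The other is control of the local variation of $g\circ\hat f$, which their Lemmas 4 and 5 take for granted.

Taylor's formula with the vanishing moments, and the bound $f\le A$, give the usual estimates
$$|E\hat f(\mathbf x)-f(\mathbf x)|=O(h^s),\qquad \operatorname{Var}\hat f(\mathbf x)=O\big(1/(nh^d)\big).\tag{1}$$

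**Lemma 1 (Uniform control of the kernel density estimator).** *Let $h=\Theta(n^{-1/(s+d)})$, $\tau=\log n/\sqrt{nh^d}$ and $1/n\le\epsilon\le1$. For large $n$, with probability at least $1-n^{-2}$,*
$$\text{(a)}\ \ \sup_{\mathbf x}|\hat f(\mathbf x)-f(\mathbf x)|=O(\tau),\qquad \text{(b)}\ \sup_{|\mathbf x-\mathbf y|\le\epsilon}|\hat f(\mathbf x)-\hat f(\mathbf y)|=O(\epsilon\log n).$$

*Proof.* The function $E\hat f=K_h*f$ is $O(1)$-Lipschitz and lies within $O(h^s)=O(\tau)$ of $f$. So it suffices to bound $Z=\hat f-E\hat f$ and its increments.

Suppose $\|\Phi\|_\infty$ and $\|\Phi\|_2$ are $O(1)$. Then the variables $\Phi((\mathbf x-\mathbf x_i)/h)$ are bounded and have variance $O(h^d)$. Since $\tau\to0$, Bernstein's inequality shows that their sum is within $nh^d\tau$ of its mean, except with probability $2e^{-c\log^2n}$ for a constant $c>0$.

Taking $\Phi=K$ gives $|Z(\mathbf x)|\le\tau$. By [Ak], $\nabla K$ is bounded and square integrable. So for $|\mathbf x-\mathbf y|\le2\epsilon$ we may also take $\Phi=\frac h\epsilon\big[K(\cdot+\frac{\mathbf y-\mathbf x}h)-K\big]$. This gives
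$$|Z(\mathbf x)-Z(\mathbf y)|\le\epsilon\tau/h=O(\epsilon\log n),$$
where the last step uses $s\ge2$.

Take a union bound over the points and pairs of an $n^{-3}$-net of $B(0,n^4+1)$ of polynomial size. Since $Z$ is $O(n)$-Lipschitz, both estimates extend to the whole ball.

Outside $B(0,n^4)$ we have $|Z|=O(1/n)$, because $|k(t)|=O(|t|^{-1/2})$. Indeed, if $k$ is $L$-Lipschitz and $t>0$, then $|k|\ge|k(t)|/2$ on $[t,t+|k(t)|/(2L)]$, so $t\,k(t)^2\le4L\int|uk(u)|\,du$. □

The rest of this section is not needed for Theorem 3. We measure rates as in (Stone, 1980). Given estimators $\hat\Gamma_n$ and $r>0$, let
$$p_n(c)=\sup_{f\in\mathcal W_s}P_f\big(|\hat\Gamma_n-\Gamma(\gamma;f)|>cn^{-r}\big).$$

**Definition 1.** *The rate $r$ is* achievable *if $\lim_{c\to\infty}\limsup_np_n(c)=0$ for some sequence of estimators.*

**Definition 2.** *The rate $r$ is an* upper bound *if, for every sequence of estimators, $\liminf_np_n(c)$ is positive for all $c>0$ and tends to $1$ as $c\to0$.*

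Fix a constant $\Lambda$. Call a path *regular* if its Euclidean length is at most $\Lambda$ and it spends time at most $\Lambda t$ in every ball of radius $t$. For large $\Lambda$, all shortest paths between points of the support are regular. This is because the part between the first and last visits to such a ball has DBD length at most $2t$, and hence Euclidean length at most $2t/m$.

**Theorem 1 (Achievability).** *Uniformly in $f\in\mathcal W_s$ and in regular paths $\gamma$,*
$$E|\Gamma(\gamma;\hat f)-\Gamma(\gamma;f)|=O\Big(h^s+\frac1{\sqrt{nh^{d-1}}}+\frac1{nh^d}\Big).$$
*Hence $h=\Theta(n^{-1/(2s+d-1)})$ achieves the rate $\frac s{2s+d-1}$. For $d=1$, the width $\Theta(n^{-1/(s+1)})$ of SO also achieves this rate, which is then $\frac12$.*

*Proof.* We linearize, as do SO and (Goldstein & Messer, 1992). By [Ag3] and (1), the error equals
$$\int_0^\ell g'(f(\gamma(t)))\,(\hat f-E\hat f)(\gamma(t))\,dt$$
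plus a term of mean absolute value $O(h^s+1/(nh^d))$. The integral is a centered average of $n$ independent terms. Its variance is $O(n^{-1}\int J^2)$, where $J(\mathbf u)=\int_0^\ell|K_h(\gamma(t)-\mathbf u)|\,dt$.

By Fubini's theorem, $\int J=O(1)$. The path spends time $O(h)$ in each cube of side $h$, and $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|k|\le\int(|k|+|k'|)<\infty$. Hence $\sup J=O(h^{1-d})$, and so $\int J^2=O(h^{1-d})$. Markov's inequality gives the rates. □

**Theorem 2 (Upper bound).** *Let $g$ be non-constant and let $R,A$ be large enough. There is a segment $\gamma$ for which $r=\frac s{2s+d-1}$ is an upper bound, both for estimating $\Gamma(\gamma;f)$ and for estimating the DBD distance between its ends.*

*Proof.* We apply Stone's testing argument to a thin tube. Choose $a$ with $g'(a)<0$. Choose a smooth, compactly supported density $f_0\le a$ that equals $a$ on a cube centered at the origin. Let $\psi$ be smooth and supported in that cube, with $\int\psi=0$, $|\psi|\le1$, and $\psi=1$ on a segment $\gamma$ of the first axis. Let $\ell>0$ be the length of $\gamma$.

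Fix $T>0$, put $\beta=(Tn^{-r})^{1/s}$, and define
$$f_t(\mathbf u)=f_0(\mathbf u)+tn^{-r}\psi(u_1,u_2/\beta,\dots,u_d/\beta),\qquad0\le t\le T.$$
For large $n$ these are densities in $\mathcal W_s$, with $R$ and $A$ independent of $T$.

Each $f_t$ is maximal along $\gamma$. So $\gamma$ is a shortest path, and both quantities to be estimated equal $\Gamma_t=\ell\,g(a+tn^{-r})$. For large $n$ we have $|\Gamma_t-\Gamma_{t'}|\ge\kappa|t-t'|n^{-r}$, where $\kappa=\ell|g'(a)|/2$. The events $S_t=\{|\hat\Gamma_n-\Gamma_t|\le cn^{-r}\}$ are therefore disjoint when their indices differ by more than $2c/\kappa$.

Let $P_t$ be the law of the sample under $f_t$. We have
$$\int(f_t-f_0)^2/f_0=O(T^2n^{-2r}\beta^{d-1})=O_T(1/n).$$
So $dP_t/dP_0$ has second moment at most $(1+O_T(1/n))^n\le M_T$, for a constant $M_T$. By the Cauchy–Schwarz inequality,
$$P_t(S_t)^2\le M_TP_0(S_t).$$

Given $c$, take $T>2c/\kappa$. Then $(1-p_n(c))^2\le M_Tp_n(c)$, so $\liminf_n p_n(c)>0$.

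Next take $T=1$, an integer $N\ge1$, and $c<\kappa/(2N)$. Some $t\in\{1/N,2/N,\dots,1\}$ has $P_0(S_t)\le1/N$, so $p_n(c)\ge1-\sqrt{M_1/N}$. Since $N$ is arbitrary, this completes the proof. □

As $r\le\frac12$, this contains Theorem 2 of SO. For $d\ge2$ we have $r<\min(\frac s{s+d},\frac12)$, so no estimator attains the rate in their Theorem 1. Their proof treats a variance that grows as $h\to0$ as if it were bounded.

## 4. Computing DBD metrics

Write $\rho=g\circ\hat f$ and $d_M(\mathbf x,\mathbf y)=d(\mathbf x,\mathbf y;\hat f)$. Let
$$H=\{\hat f\ge\alpha\},\qquad U=\bigcup_{\mathbf q\in H}B(\mathbf q,\epsilon).$$
These are the sets $C_p(\alpha)$ and $C_p(\alpha;\epsilon)$ of SO. We have $m\le\rho\le1$ everywhere and $\rho=1$ outside $H$. In particular,
$$m|\mathbf x-\mathbf y|\le d_M(\mathbf x,\mathbf y)\le|\mathbf x-\mathbf y|.\tag{2}$$

The graph $G$ of SO joins data points $\mathbf x,\mathbf y$ in two cases.

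1. *Short edges.* Here $|\mathbf x-\mathbf y|\le\epsilon$, and the weight is $w=\rho(\frac{\mathbf x+\mathbf y}2)|\mathbf x-\mathbf y|$.
2. *Long edges.* Here $|\mathbf x-\mathbf y|>\epsilon$, the segment from $\mathbf x$ to $\mathbf y$ is not contained in $U$, and at least one end lies in $U$. The weight is $w=|\mathbf x-\mathbf y|$.

SO print $f$ in the short weights. We read it as $\hat f$, since $f$ is unknown, and return to this after Theorem 3. Let $d_G$ be the shortest path distance in $G$.

Call a pair *exceptional* if both points lie outside $U$ and $d_M(\mathbf x,\mathbf y)=|\mathbf x-\mathbf y|>\epsilon$. The theorem can fail in $G$ for such pairs (Section 5). Let $G^+$ be the graph obtained by dropping the requirement that a long edge have an end in $U$. In $G^+$, each exceptional pair is an edge of weight exactly $d_M$.

The geometric argument is deterministic and uses two conditions.

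[S1] $|\rho(\mathbf u)-\rho(\mathbf u')|\le\omega$ whenever $|\mathbf u-\mathbf u'|\le\epsilon$.

[S2] Each point of $U$ is within $\delta$ of a data point lying in $U$, where $0<\delta\le m\epsilon/24$.

Put $\theta=2\omega/m$. For a short edge, both $w$ and $d_M$ lie between $(\rho(\mathbf x)-\omega)|\mathbf x-\mathbf y|$ and $(\rho(\mathbf x)+\omega)|\mathbf x-\mathbf y|$. The segment gives the upper bound on $d_M$. The lower bound holds because the first $|\mathbf x-\mathbf y|$ units of any path from $\mathbf x$ to $\mathbf y$ stay within $\epsilon$ of $\mathbf x$. By (2),
$$|w-d_M|\le\theta\,d_M\quad\text{on short edges.}\tag{3}$$

Call a pair *accurate* if it is an edge of $G$ with $w\le(1+\theta)d_M$.

**Lemma 2 (Splitting a pair).** *Assume [S1] and [S2]. Suppose a pair of distinct data points $\mathbf x,\mathbf y$ is neither accurate nor exceptional. Then there is a data point $\mathbf v\in U$, at Euclidean distance at least $\epsilon/4$ from both, with*
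$$d_M(\mathbf x,\mathbf v)+d_M(\mathbf v,\mathbf y)\le d_M(\mathbf x,\mathbf y)+3\delta.$$

*Proof.* By (3), $|\mathbf x-\mathbf y|>\epsilon$. It suffices to find a path $\gamma$ from $\mathbf x$ to $\mathbf y$ with $\Gamma(\gamma;\hat f)\le d_M(\mathbf x,\mathbf y)+\delta$, and on it a point $\mathbf z\in U$ at least $\epsilon/2$ from both ends. The data point $\mathbf v$ that [S2] provides near $\mathbf z$ then works, by (2) and the triangle inequality.

*Case (a): $d_M(\mathbf x,\mathbf y)=|\mathbf x-\mathbf y|$.* The segment is a shortest path. It lies in $U$, since otherwise the pair would be exceptional or an accurate long edge. Let $\mathbf z$ be its midpoint.

*Case (b): $d_M(\mathbf x,\mathbf y)<|\mathbf x-\mathbf y|$.* Choose $\gamma$ so that also $\Gamma(\gamma;\hat f)<|\mathbf x-\mathbf y|$. Since $\rho=1$ outside $H$, this path contains a point $\mathbf q\in H$. If $\mathbf q$ is at least $\epsilon/2$ from both ends, take $\mathbf z=\mathbf q$. Otherwise, say $|\mathbf q-\mathbf x|<\epsilon/2$, and take $\mathbf z$ on $\gamma$ with $|\mathbf z-\mathbf x|=\epsilon/2$. Then $|\mathbf z-\mathbf y|>\epsilon/2$, and $\mathbf z\in U$ because $|\mathbf z-\mathbf q|<\epsilon$. □

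**Lemma 3 (Counting the splits).** *Under [S1] and [S2],*
$$(1-\theta)\,d_M\le d_G\le(1+\theta)\Big(1+\frac{24\delta}{m\epsilon}\Big)d_M$$
*for all non-exceptional pairs of data points. In $G^+$ the same bounds hold for all pairs.*

*Proof.* By (2) and (3), every edge of either graph has $w\ge(1-\theta)d_M$. The triangle inequality gives the lower bound.

For the upper bound, start with the chain $(\mathbf x,\mathbf y)$, where $\mathbf x\ne\mathbf y$. As long as some link is not accurate, split it by Lemma 2. The new links have an end in $U$, so they are not exceptional. After $j\ge1$ splits, all $j+1$ links have Euclidean length at least $\epsilon/4$. Therefore
$$(j+1)\frac{m\epsilon}4\ \le\ \sum_{\text{links}}d_M\ \le\ d_M(\mathbf x,\mathbf y)+3j\delta.$$
Since $3\delta\le m\epsilon/8$, this gives $j\le8d_M(\mathbf x,\mathbf y)/(m\epsilon)$. So the process stops, and it leaves a path in $G$ of weight at most $(1+\theta)(d_M(\mathbf x,\mathbf y)+3j\delta)$. Substituting the bound on $j$ proves the claim for $G$.

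Finally, $G^+$ contains $G$ and has an edge of weight $d_M$ for each exceptional pair. □

**Theorem 3 (Convergence of the graph distance).** *Let $h=\Theta(n^{-1/(s+d)})$, and let $\epsilon\to0$ with $\epsilon\ge n^{-1/(2d)}\log n$. For large $n$, with probability at least $1-2n^{-2}$,*
$$(1-\lambda)\,d_M(\mathbf x,\mathbf y)\le d_G(\mathbf x,\mathbf y)\le(1+\lambda)\,d_M(\mathbf x,\mathbf y)$$
*for all non-exceptional pairs of data points, and for all pairs if $G$ is replaced by $G^+$. Here $\lambda=O(\epsilon)$ for $d\ge2$, and $\lambda=O(\epsilon\log n)$ for $d=1$. In particular, the single choice $\epsilon=n^{-1/(2d)}\log n$ gives $\lambda=O(n^{-\zeta})$ for every $\zeta<1/(2d)$.*

*Proof.* We check the conditions of Lemma 3, working on the event of Lemma 1.

Lemma 1(b) and [Ag3] give [S1] with $\omega=O(\epsilon\log n)$. If $d\ge2$, then $\frac s{s+d}\ge\frac1d$, so $\tau=O(\epsilon)$. As $f$ is Lipschitz, Lemma 1(a) then improves this to $\omega=O(\epsilon)$.

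For [S2], take $\delta=\epsilon^2$ and tile $\mathbb R^d$ by cubes of diameter $\delta/4$. The cubes on which $f\ge\alpha/2$ form a non-random family. Each has probability at least $p=\frac\alpha2\big(\frac\delta{4\sqrt d}\big)^d$, so there are at most $1/p$ of them. Since $np=\Omega(\log^2n)$, the chance that any of them contains no data point is at most $e^{-np}/p\le n^{-2}$.

By Lemma 1(a), $f\ge\alpha-O(\tau+\epsilon)\ge\alpha/2$ on $U$. Each $\mathbf z\in U$ lies in a ball of radius $\epsilon$ contained in $U$, and hence in a ball of diameter $\delta$ contained in $U$. The cube containing the center of this smaller ball lies inside it. That cube belongs to the family, so it contains a data point. This proves [S2].

Lemma 3 now gives $\lambda=O(\omega+\epsilon)$. □

**Other kernels and weights.** The proof needs only uniform consistency of $\hat f$ and [S1]. If one grants uniform consistency and a bounded gradient of $\rho$, as SO do, then [Ak] and Lemma 1 can be omitted, and $\lambda=O(\epsilon)$ in every dimension.

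For $d\ge2$ the bound in Lemma 1(a) suffices on its own. So every kernel obeying the uniform bound quoted by SO is covered, even a discontinuous one. Moreover, $g(f)/g(\hat f)=1+O(\epsilon)$ uniformly in that case. The theorem therefore also holds with the true density in the short weights, or with $d(\cdot,\cdot;f)$ as the target.

## 5. Examples

**Exceptional pairs must be excluded in $G$.** Let $f$ consist of three smooth bumps with disjoint compact supports. The first two have height below $\alpha/2$, and the union of their supports has diameter $D$. The third has height above $\alpha$ and lies at distance at least $2D$ from both. Let $\epsilon\to0$.

By Lemma 1(a), with probability tending to one, $U$ misses the first two bumps. Take data points $\mathbf x$ in the first and $\mathbf y$ in the second. Any edge leaving the first bump is long, so it must end in the third. Thus
$$d_G(\mathbf x,\mathbf y)\ge2D\ge2d_M(\mathbf x,\mathbf y).$$

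**A bounded kernel is not enough.** Let $d\ge2$, $s=2$ and $f<\alpha/2$, with $g$ non-constant. Multiply the triangular kernel by a large constant $M$ on a symmetric dense $G_\delta$ set $N$ of measure zero. The kernel conditions printed in SO still hold. Almost surely, $\hat f$ is unchanged at all midpoints of distinct data points. So with probability tending to one all weights are Euclidean, and $d_G(\mathbf x,\mathbf y)\ge|\mathbf x-\mathbf y|$.

By Baire's theorem, a dense set of values $t$ satisfies $(t-x_{i1})/h\in N$ for every $i$. On each such hyperplane $u_1=t$, the estimate is multiplied by at least $M$. Fix a segment parallel to the second axis on which $f\ge b>0$, and choose $M$ so that $g(Mb/2)<1$. For the data points nearest its two ends, a path through a nearby hyperplane gives
$$d_M(\mathbf x,\mathbf y)\le\big(g(Mb/2)+o(1)\big)|\mathbf x-\mathbf y|.$$
Convergence therefore fails in both $G$ and $G^+$.

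## 6. Conclusions and future work

The convergence of the graph distance follows from one local fact: a pair that lacks an accurate edge can be split at cost $3\delta$ into pairs of length at least $\epsilon/4$. The shape of the high-density region plays no part, and neither does the number of times a path leaves it. The resulting error is $n^{-1/(2d)}$ up to logarithms, while the optimal rate for estimating the length of a fixed regular path is $\frac s{2s+d-1}$. A natural next question is whether a second-order bound on the cost of a split would carry the faster rates of (Taupin, 2026) over to graphs with long edges.
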